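# Optimal Exponential Rates for Fourier Neural Operators on Conservation Laws with Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lanthaler, Molinaro, Hadorn and Mishra showed that a Fourier neural operator (FNO) of size $O(\log^2(1/\epsilon))$ approximates the solution operator of Burgers' equation after shock formation, when the initial data are translates of one sine wave. We determine the optimal size for an infinite-dimensional class of data. For every one-dimensional scalar conservation law with an analytic, uniformly convex flux, an FNO with $O(\log(1/\epsilon))$ nonzero parameters attains $L^1$-error $\epsilon$ uniformly over a ball of analytic initial data, however shocks form or merge. We prove a matching lower bound for all ReLU FNOs. On the same class, a fully connected shift-DeepONet needs size at least of order $\log^3(1/\epsilon)/\log\log(1/\epsilon)$. For the advection of box waves, we reduce the FNO size from $O(\log^2(1/\epsilon))$ to a constant.

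## 1 Introduction

Solutions of nonlinear conservation laws develop shocks, even from analytic data [3]. The number, position and strength of the shocks all depend on the initial datum. A surrogate for the solution operator must therefore produce discontinuous functions whose singularities are not known in advance.

Lanthaler, Molinaro, Hadorn and Mishra [13] showed that the way an architecture reconstructs its output decides whether it can do this efficiently. They studied the advection of box waves, and Burgers' equation with data $-\sin(x-\xi)$. In both examples, a method with a fixed output basis, such as DeepONet, needs on the order of $1/\epsilon$ basis functions. By contrast, an FNO [16] of size $O(\log^2(1/\epsilon))$ suffices. For Burgers' equation, their shift-DeepONet achieves the same bound.

In the Burgers example every output is a translate of one profile, and that profile is stored in the weights. This approach does not extend to an infinite-dimensional class of data. There the profile must be computed from the input, and its derivatives blow up whenever a shock is about to form. The optimality of the exponent $2$ is also left open in [13]. We address both questions.

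- We prove that FNOs with $S$ nonzero parameters achieve error $Ce^{-cS}$ **uniformly over a ball of analytic data**, for any analytic, uniformly convex flux and any final time (Theorem 3.4). The bound in [13] is $Ce^{-c\sqrt S}$, on average over a one-parameter family.
- We prove that this rate is **optimal**. For one fixed measure on the ball, every ReLU FNO has mean error at least $e^{-CS}$ (Theorem 3.3).
- We prove a larger lower bound for fully connected shift-DeepONets (Theorem 3.2), which separates the two nonlinear architectures.
- We sharpen the bounds for the two examples of [13] under that paper's own size conventions (Theorem 3.1 and Proposition 3.5).

## 2 Methods

**Setting.** We identify $\mathbb T=\mathbb R/2\pi\mathbb Z$ with $[0,2\pi)$. For an operator $\mathcal G$, an approximation $\mathcal N$ and an input measure $\mu$, set
$$\mathscr E_\mu(\mathcal N)=\mathbb E_{\bar u\sim\mu}\|\mathcal G(\bar u)-\mathcal N(\bar u)\|_{L^1(\mathbb T)}.$$
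All networks use the activation $\sigma(t)=\max(t,0)$. As in [13], weights are arbitrary real numbers.

**shift-DeepONet.** This architecture, introduced in [13], has the form
$$\mathcal N(\bar u)(x)=\sum_{k=1}^p\beta_k(\bar u)\,\tau_k\big(\mathcal A_k(\bar u)x+\gamma_k(\bar u)\big).$$
Here $\beta,\mathcal A,\gamma,\tau$ are networks with at least one hidden layer. The first three act on the values of $\bar u$ at $m$ fixed sensors.

**Fourier neural operators (FNO).** A shallow network lifts the input to $v^0(x)=\mathcal R(\bar u(x),x)\in\mathbb R^{d_v}$. Then
$$v^\ell(x)=\sigma\Big(W_\ell v^{\ell-1}(x)+\sum_{|k|\le k_\ell}\big(P_\ell(k)\hat v^{\ell-1}(k)+b_\ell(k)\big)e^{ikx}\Big),\qquad \mathcal N(\bar u)=\mathcal Qv^L,$$
where $\mathcal Q$ is linear and
$$\hat v(k)=\frac1N\sum_{j=0}^{N-1}v(2\pi j/N)e^{-2\pi ijk/N}.$$
The parameters at $k$ and $-k$ are complex conjugates. As in [13, Thm. 3.6], Fourier coefficients are computed on the grid, while the output is defined at every $x$. We call a layer *averaging* if $k_\ell=0$, and *spectral* otherwise. This is an FNO in the sense of [13] with $k_{\max}=\max_\ell k_\ell$ and the unused modes set to zero.

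## 3 Theoretical Results

**Context.** The *size* of an FNO is its number of nonzero parameters. Our upper bounds also hold for the number of tunable parameters of a fully connected FNO with cut-offs $k_\ell$. We use *dense size* for the count in [13], which charges $k_{\max}$ modes to every layer. For shift-DeepONet we use the fully connected size of [13]. Details are in **SM** A. Constants $C,c>0$ depend only on the equation, the final time and the class of data.

**Linear Advection Equation.** The solution operator of $\partial_tu+a\partial_xu=0$ is $\mathcal G_{\rm adv}(\bar u)=\bar u(\cdot-aT)$. We consider the periodic box waves
$$\bar u=h\,1_{[-w/2,w/2]}(\cdot-\xi),\qquad 0<\underline h\le h\le\overline h,\quad 0<\underline w\le w\le\overline w<2\pi,\quad \xi\in\mathbb T. \tag{3.1}$$

**An FNO of fixed size approximates $\mathcal G_{\rm adv}$.**

**Theorem 3.1.** For every $\epsilon\in(0,\frac12]$ there is an FNO with $k_{\max}=0$, grid size $N\le C/\epsilon$ and dense size at most $C$, whose $L^1$-error is at most $\epsilon$ for every input (3.1).

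The proof, in **SM** B.3, reads off the jump positions from finitely many local averages. This avoids the multiplications and divisions behind the size $O(\log^2(1/\epsilon))$ in [13, Thm. 3.3].

**Burgers' Equation and Convex Conservation Laws.** Fix $\rho,M,T>0$. Let $\mathcal K$ be the set of real $2\pi$-periodic functions that extend holomorphically to $|\operatorname{Im}y|<\rho$ with modulus at most $M$. Let $f$ be real-analytic near $[-M,M]$, with $f''>0$. We write $\mathcal G(\bar u)=u(\cdot,T)$ for the entropy solution of
$$\partial_tu+\partial_xf(u)=0,\qquad u(\cdot,0)=\bar u\in\mathcal K .$$
The Burgers example of [13] is included by taking $f(u)=u^2/2$ and $M\ge\cosh\rho$. Our lower bounds use a fixed probability measure $\mu_*$ on $\mathcal K$, the law of the random Fourier series (B.2).

**shift-DeepONet needs nearly cubic size in $\log(1/\epsilon)$.**

**Theorem 3.2.** For sufficiently small $\epsilon$, every shift-DeepONet with $\mathscr E_{\mu_*}(\mathcal N)\le\epsilon$ satisfies
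$$\operatorname{size}(\mathcal N)\ge c\,\frac{\log^3(1/\epsilon)}{\log\log(1/\epsilon)}.$$

The network must be wide to observe enough Fourier modes, and deep to produce enough linear pieces (**SM** B.4).

**No FNO converges faster than exponentially.**

**Theorem 3.3.** Let $S\ge1$. Every FNO of size at most $S$, with any grid, depth, lifting dimension and cut-offs, satisfies
$$\mathscr E_{\mu_*}(\mathcal N)\ge e^{-CS}.$$

An FNO of size $S$ passes at most $2S$ real numbers between spatial locations. Its input and output values at $4S$ points therefore lie in a finite union of affine subspaces of high codimension. In **SM** B.4 we show that the exact values are unlikely to lie near this union.

**FNO attains the optimal rate, also after shocks form.** The following is our main result.

**Theorem 3.4.** For every $\epsilon\in(0,\frac12]$ there is an FNO $\mathcal N_\epsilon$ with
$$\sup_{\bar u\in\mathcal K}\|\mathcal G(\bar u)-\mathcal N_\epsilon(\bar u)\|_{L^1}\le\epsilon,\qquad \operatorname{size}(\mathcal N_\epsilon)\le C\log(1/\epsilon).$$
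It has $d_v\le C$, depth at most $C\log(1/\epsilon)$ and grid size $N\le C\log^2(1/\epsilon)$. Only two of its layers are spectral, and their cut-offs are at most $C\log(1/\epsilon)$.

The proof is in **SM** B.5. The feet of the characteristics through $x$ are singular functions of $x$. However, suitable symmetric sums over all nearby *complex* feet are contour integrals, and these are analytic in $x$ with uniform bounds. The averaging layers compute a bounded number of such integrals at $O(\log(1/\epsilon))$ points, and a spectral layer interpolates them. Given the integrals, the Lax–Oleinik formula reduces to minimizing a trigonometric polynomial whose degree does not depend on $\epsilon$. The construction never locates a shock, so it needs no assumption on their strength or separation.

For the sine waves of [13], the logarithmic bound does not require spectral layers (**SM** B.6).

**Proposition 3.5.** Let $f(u)=u^2/2$ and $T>1$, and let $\mu$ be the law of $-\sin(\cdot-\xi)$ with $\xi$ uniform. Error $\mathscr E_\mu\le\epsilon$ is attained by a shift-DeepONet of size $O(\log(1/\epsilon))$. For any $N\ge3$, it is also attained by an FNO of dense size $O(\log(1/\epsilon))$.

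**Comparison.** Theorems 3.3 and 3.4 together give
$$e^{-CS}\le\inf_{\text{FNO of size}\le S}\ \sup_{\bar u\in\mathcal K}\|\mathcal G(\bar u)-\mathcal N(\bar u)\|_{L^1}\le Ce^{-cS}.$$
With $\lambda=\log(1/\epsilon)$, the sizes compare as follows.

| Data | Architecture | [13] | This paper |
|---|---|---|---|
| Box waves, advection | FNO | $O(\lambda^2)$ | $O(1)$ |
| Sine waves, Burgers | FNO, shift-DeepONet | $O(\lambda^2)$ | $O(\lambda)$ |
| Analytic ball, convex flux | FNO | not treated | $\Theta(\lambda)$ |
| Analytic ball, convex flux | shift-DeepONet | not treated | $\Omega(\lambda^3/\log\lambda)$ |

The dense size of the FNO in Theorem 3.4 is $O(\lambda^2)$. Under that convention, the theorem extends the bound of [13] from sine waves to all of $\mathcal K$, and the separation from shift-DeepONet persists.

## 4 Discussion

**Related Work.** The closest work is [13]. For general data, algebraic rates are obtained in [4, 12] by emulating numerical schemes. Low-rank neural representations of entropy solutions are constructed in [19], and algebraic rates for an entropy-based training method are proved in [2]. Averaging layers suffice for universality [11], and lower bounds for broad classes of operators appear in [14]. The squared logarithm in [13] comes from the ReLU approximation of analytic functions in [6]; see [10] for recent width–depth trade-offs. We know of no earlier matching exponential bounds for FNOs on a solution operator with shocks.

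Our proofs use several existing ideas:

- the variational formula of Lax and Oleinik [3, 15];
- the recovery of zeros from contour moments and Hankel matrices [5, 9], a constructive form of Weierstrass division;
- localized Dirichlet kernels [7, 18];
- bit extraction and the counting of activation patterns [1], and the counting of linear pieces [22];
- medians of shifted copies of a network [17];
- bisection by fixed rotations, as in CORDIC [20], and exclusion tests for zeros [21].

The translation of algorithms into networks is studied in general in [8].

**Conclusions.** For analytic data and convex flux, the optimal FNO error is exponential in the number of parameters. The measure $\mu_*$ produces only smooth solutions, so allowing shocks changes the required size by at most a constant factor.

These results concern approximation, and we report no training experiments. Some constants come from compactness and may be large, and we do not bound the weights. Theorem 3.4 does not cover nonconvex fluxes, systems or several space dimensions. It covers analytic Gaussian fields only after conditioning on a ball.

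# Supplementary Material

## A Measures of complexity

**shift-DeepONet.** Following [13], the width $w$ is the sum of the widths of the four networks, and the depth $L$ is the largest of their depths. The size is $(m+p)w+w^2L$.

**FNO.** Apart from the lifting, which is affine in our constructions, an FNO has at most $Cd_v^2\sum_\ell(k_\ell+1)$ tunable parameters. We bound this quantity in Theorem 3.4. The dense size is of order $d_v^2(k_{\max}+1)L$. Theorem 3.3 counts only nonzero parameters, including those of the lifting, so it applies under each convention.

## B Mathematical Details

### B.1 ReLU building blocks

The identity, and the maximum, minimum and median of a fixed number of arguments, are ReLU networks of fixed size. So is multiplication by a bit: for $\chi\in\{0,1\}$ and $|t|\le\kappa$,
$$\chi t=\sigma(t-\kappa(1-\chi))-\sigma(-t-\kappa(1-\chi)). \tag{B.1}$$

A *program* acts on a vector $r\in\mathbb R^w$ of registers, which initially holds the input padded with zeros. Each instruction replaces $r$ by $A^+(r)$ if $A^0(r)>0$, and by $A^-(r)$ otherwise. The maps $A^0,A^\pm$ are affine and may differ between instructions. The output is one of the registers.

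**Lemma B.1 (Programs as networks).** Let $\Pi$ be a program with $k$ inputs, $w$ registers and $L$ instructions. Let $b>0$ and $n\in\mathbb N$. There is a ReLU network $\Phi$ of width at most $C(w,b)$ and depth at most $C(w,b)(L+n)$ such that
$$\inf_{|z'-z|_\infty\le2^{-n}}\Pi(z')\le\Phi(z)\le\sup_{|z'-z|_\infty\le2^{-n}}\Pi(z')\qquad\text{for all }z\in[-b,b]^k.$$

*Proof.* Put $h=2^{-n}$. On the finite set of inputs $h\mathbb Z^k\cap[-b-1,b+1]^k$, the registers take finitely many values. For large $\kappa$, each test is therefore computed exactly by $\min(1,\kappa\sigma(A^0(r)))$. By (B.1), a network of bounded width and depth $O(L)$ agrees with $\Pi$ on this set.

Next, compute $h\lfloor t/h\rfloor$ one binary digit at a time. This takes $O(n)$ comparisons of $t$ with points of $h\mathbb Z$. Replace each comparison by a ramp of width $h/(4k+4)$. The resulting network has bounded width, and it is exact whenever $\operatorname{dist}(t,h\mathbb Z)\ge h/(4k+4)$.

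Apply this rounding to the $2k+1$ vectors $z+\frac{ih}{2k+1}(1,\dots,1)$, $0\le i\le2k$. Each coordinate violates the distance condition for at most one $i$. Hence at least $k+1$ of the rounded vectors are lattice points within $h$ of $z$. Apply the first network to all $2k+1$ vectors and take the median. $\square$

Shift-and-add multiplication and long division are programs with $O(1)$ registers. With $O(n)$ instructions they have error $2^{-n}$, provided operands are bounded and denominators are bounded away from zero. By Lemma B.1, both operations have networks of bounded width and depth $O(n)$ with uniform error $2^{-n}$. Complex numbers are treated as pairs of reals.

**Lemma B.2 (Minimization).** Fix $D\ge1$. There is a program with $O_D(1)$ registers and $O_D(n)$ instructions which, given the coefficients of a real trigonometric polynomial $p$ of degree at most $D$, returns $\min p$ up to an error $\pi2^{-n}\|p'\|_\infty$.

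*Proof.* Let $q=p'$. At level $j\ge1$, repeated bisection divides $\mathbb T$ into $2^j$ closed arcs of half-length $t=\pi2^{-j}$. Represent the arc with centre $y_0$ by the coefficients of $p(y_0+\cdot)$. Its two children are obtained by linear maps that depend only on $j$. Say that the arc *passes* if
$$|q(y_0)|\le\Lambda_0\max_{i=-D,\dots,D}|q(y_0+it/D)-q(y_0)|,\qquad\Lambda_0=(2D+1)(\pi D)^{2D},$$
where $i$ is an integer index. This test takes $O_D(1)$ instructions.

*Every arc containing a zero of $q$ passes.* The trigonometric Lagrange polynomials for the $2D+1$ test points $t_i$ are
$$\prod_{k\ne i}\frac{\sin((y-t_k)/2)}{\sin((t_i-t_k)/2)}.$$
On the arc, each factor has modulus at most $\pi D$. The right-hand side of the test therefore bounds $|q-q(y_0)|$ on the whole arc.

*If $q\not\equiv0$, at most $J=J(D)$ arcs pass at each level.* Write $q(y)=ae^{-iDy}\prod_k(e^{iy}-z_k)$, with at most $2D$ roots $z_k$. Choose $\Lambda_1$ with $(1+1/\Lambda_1)^{3D}-1<1/\Lambda_0$. Suppose that $t\le1/\Lambda_1$ and that $|e^{iy_0}-z_k|\ge\Lambda_1t$ for all $k$. On the arc, $q(y)/q(y_0)$ is then a product of at most $3D$ factors, each within $1/\Lambda_1$ of $1$, so the arc fails. Each root lies within $\Lambda_1t$ of $O(\Lambda_1)$ centres. If instead $t>1/\Lambda_1$, there are at most $\pi\Lambda_1$ arcs in total.

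The program keeps $J$ slots with occupancy flags. At each level it fills them with the first $J$ passing children of the stored arcs, using $O_D(1)$ instructions. If $q\not\equiv0$, an arc containing a minimizer is retained at every level. At level $n$, return the least value $p(y_0)$ among the stored arcs. If $q\equiv0$, this value is exact. $\square$

### B.2 FNO building blocks

Averaging layers can apply any ReLU network pointwise, and can replace a channel by its grid mean. Our inputs are uniformly bounded, so all channels are bounded and (B.1) applies with a suitable $\kappa$.

Let $n=4J+1\ge5$, $N=n^2$ and $x_l=2\pi l/n$. Label the grid node $x_l+2\pi q/N$ by $(l,q)$, where $0\le l,q<n$. A vector $a\in\mathbb C^n$ is *stored* if a pair of channels has the value $a_l$ at every node $(l,q)$. Values between nodes play no role in this definition. A *routine* is a composition of $O(n)$ averaging layers with $O(1)$ channels.

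For $\delta>0$ put $\psi_\delta(z)=\bar z/\max(|z|^2,\delta^2)$. This function is bounded and Lipschitz, and it equals $1/z$ for $|z|\ge\delta$.

**Lemma B.3.**

(a) A routine can store any fixed vector. It can also store the row sums $\big(\sum_qv(l,q)\big)_l$, or the samples $(v(x_l))_l$, of any channel $v$.

(b) Fix $\delta>0$. Given stored vectors $w,\zeta,\xi$ with entries bounded by a fixed constant, a routine stores the *Cauchy sums*
$$\frac1n\sum_qw_q\,\psi_\delta(\zeta_q-\xi_l),\qquad0\le l<n,$$
with error $C2^{-n}$. Errors in $w,\zeta,\xi$ are amplified by at most a constant factor.

(c) Let $\varphi$ be a trigonometric polynomial of degree at most $n$. A routine followed by one spectral layer with cut-off $n$ maps a stored vector $a$ to the function $\sum_la_l\varphi(x-x_l)$ on all of $\mathbb T$.

*Proof.* At the nodes, $l$ is a sum of $n-1$ steep ramps in $x$, and $q=Nx/2\pi-nl$. A routine computes both by adding one ramp at a time. This provides the masks $1_{l=i}=\sigma(1-|l-i|)$ and $1_{q=i}$.

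For (a), loop over $i=0,\dots,n-1$. Multiply $v$ by $1_{l=i}$ and take $N$ times the grid mean. Multiply the result by $1_{l=i}$ and add it to an accumulator. This stores the row sums. Using a constant in place of the mean stores a fixed vector. Masking $v$ with $1_{q=0}$ beforehand stores the samples.

For (b), run the same loop with $1_{q=i}$ as the second mask, and divide by $n$. This places $w_q$ and $\zeta_q$ at the node $(l,q)$, where $\xi_l$ is already available. One pointwise network of depth $O(n)$ now evaluates all $n^2$ summands. Then take row sums. The last claim holds because $\psi_\delta$ is bounded and Lipschitz.

For (c), mask with $1_{q=0}$ and use $N$ times the Fourier coefficients of $\varphi$ as multipliers. Real and imaginary parts occupy separate channels. $\square$

The next kernel recovers a function near any point where it is analytic, provided only that the distant samples are bounded. Set
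$$\varphi_n(t)=\cos^{2J}(t/2)\cdot\frac1n\sum_{|k|\le2J}e^{ikt}.$$
Its degree is $3J\le n$.

**Lemma B.4 (Local interpolation).** Let $0<\delta_0<1$, and let $F$ be holomorphic with $|F|\le1$ on the complex disc $|t-x|<\delta_0$. Represent the $x_l$ in $[x-\pi,x+\pi)$. Suppose that $|a_l|\le1$ for all $l$, and that $|a_l-F(x_l)|\le\vartheta$ whenever $|x_l-x|<\delta_0$. Then
$$\Big|\sum_la_l\varphi_n(x-x_l)-F(x)\Big|\le n\vartheta+Ce^{-cn},$$
where $C,c$ depend only on $\delta_0$.

*Proof.* Let $p$ be a trigonometric polynomial of degree at most $J$. Then $t\mapsto p(t)\cos^{2J}((x-t)/2)$ has degree at most $2J$, so it equals its interpolant at the points $x_l$. Evaluating at $t=x$ gives $\sum_lp(x_l)\varphi_n(x-x_l)=p(x)$.

Put $b=\delta_0/2$. By Cauchy's estimate, $F(x+\arcsin s)=\sum_j\gamma_js^j$ with $|\gamma_j|\le b^{-j}$. For $I\le J$ take $p(t)=\sum_{j\le I}\gamma_j\sin^j(t-x)$. Then $p(x)=F(x)$, and $|p|\le2b^{-I}$ on $\mathbb R$. For real $t$ with $|t-x|\le b/2$ we also have $|p(t)-F(t)|\le2^{-I}$.

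Since $|\varphi_n(t)|\le\cos^{2J}(t/2)$, the error is at most
$$n\big(\vartheta+2^{-I}+3b^{-I}\cos^{2J}(b/4)\big).$$
Choose $I=\lfloor c'J\rfloor$ with $c'>0$ sufficiently small. $\square$

### B.3 Proof of Theorem 3.1

Choose an integer $J$ such that $\ell=2\pi/J$ satisfies $2\ell<\min(\underline w,2\pi-\overline w)$. Let $N$ be a multiple of $J$, and put $I_j=[j\ell,(j+1)\ell)$.

The indicator of the box is $\chi=\min(1,\bar u/\underline h)$. Steep ramps in $x$ give the indicators of the $I_j$ exactly at the nodes. Hence $O(1)$ averaging layers compute the mean $m_j$ of $\chi$ over the nodes in $I_j$, for all $j$ modulo $J$. The box contains some $I_j$, so $h$ is the largest of the corresponding means of $\bar u$.

Let $\chi_N$ be the step function that keeps each nodal value of $\chi$ until the next node. Then $\|\chi_N-\chi\|_{L^1}\le4\pi/N$. Along $I_{j-1}\cup I_j$ the nodal values change at most once, which leaves three cases:

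- If $m_{j-1}=1$, the ones in $I_j$ form an initial segment.
- If $m_{j-1}=0$, they form a final segment.
- Otherwise $m_j\in\{0,1\}$.

In each case, with $t_j=(x-aT)/\ell-j$,
$$\chi_N(x-aT)=\sum_{j\in\mathbb Z}\Big[\min\big(m_{j-1},1_{[0,m_j)}(t_j)\big)+\min\big(1-m_{j-1},1_{[1-m_j,1)}(t_j)\big)\Big].$$

Only $J+1$ fixed indices are needed for $x\in[0,2\pi)$. Each indicator is a difference of two step functions of affine expressions in $(x,m_j)$. Replace these by ramps of width $1/N$. The resulting function $\tilde\chi$ differs from $\chi_N(\cdot-aT)$ on a set of measure at most $C/N$. The output $\min(h,\overline h\,\sigma(\tilde\chi))$ therefore has error at most $C/N$. Take $N$ of order $1/\epsilon$. $\square$

### B.4 Proofs of Theorems 3.2 and 3.3

**The measure.** Since $f''>0$, we can choose $|u_*|<M/2$ with $4b:=\operatorname{dist}(Tf'(u_*),2\pi\mathbb Z)>0$. Put $e_0=1$, $e_{2k-1}=\cos kx$ and $e_{2k}=\sin kx$. Let $\mu_*$ be the law of
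$$\bar u=u_*+a\sum_{j\ge0}e^{-2\rho j}\omega_je_j, \tag{B.2}$$
where the $\omega_j$ are independent and uniform on $[-1,1]$. Fix $a>0$ so small that every such $\bar u$ lies in $\mathcal K$ and satisfies, on $\mathbb R$,
$$T|f'(\bar u)-f'(u_*)|\le b,\qquad T|\partial_yf'(\bar u)|\le\tfrac12 .$$
These solutions are classical up to time $T$. The map $X(y)=y+Tf'(\bar u(y))$ satisfies $\frac12\le X'\le\frac32$, and $\mathcal G(\bar u)\circ X=\bar u$.

*Proof of Theorem 3.2.* Let $w$ be the width, $L$ the depth and $\lambda=\log(1/\epsilon)$.

**Step 1: width.** The output depends on $\bar u$ only through the at most $w$ linear functionals in the first hidden layers. So there is a direction $v$ in the coordinates $\omega_0,\dots,\omega_w$, with $|v|_\infty=1$, along which the output is constant. With probability at least $\frac12$, the point $\omega+v/(w+1)$ still lies in the cube. Call the corresponding input $\bar u^\sharp$.

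For classical solutions, $L^1$-contraction holds in both time directions. Hence
$$\|\mathcal G(\bar u)-\mathcal G(\bar u^\sharp)\|_{L^1}=\|\bar u-\bar u^\sharp\|_{L^1}\ge\frac{\pi ae^{-2\rho w}}{w+1}.$$
Translation preserves Lebesgue measure, so the triangle inequality shows that $4\epsilon$ is at least the right-hand side. Thus $w\ge c\lambda$.

**Step 2: depth.** For each input, the output is piecewise affine with at most $\Pi=p(w+1)^L$ pieces. Almost surely $\mathcal G(\bar u)$ is smooth, periodic and nonconstant, so its second derivative is bounded away from zero on some interval. On a subinterval of length $t$, every affine function then has $L^1$-error at least $c(\bar u)t^3$. Summing over the pieces and taking expectations gives $\epsilon\ge c\,\Pi^{-2}$.

If the size exceeds $\lambda^3$, we are done. Otherwise $p,w\le\lambda^3$, and so $L\ge c\lambda/\log\lambda$. The size is then at least $w^2L\ge c\lambda^3/\log\lambda$. $\square$

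*Proof of Theorem 3.3.* We may take $S$ to be an integer. Suppose $\mathscr E_{\mu_*}(\mathcal N)\le\epsilon$ with $\epsilon>0$, and put $r=4S$.

**Step 1: test points.** Divide $[0,b]$ into $2r+2$ equal intervals. By Fubini's theorem, we can choose points $x_0,\dots,x_r$, one in every second interval, at which the expected error is at most $Cr\epsilon$. By Markov's inequality, the event
$$E=\{|\mathcal N(\bar u)(x_i)-\mathcal G(\bar u)(x_i)|\le t\text{ for }1\le i\le r\},\qquad t=C'r^2\epsilon,$$
has probability at least $\frac12$. We may assume $t\le1$, since otherwise the claim holds.

**Step 2: a small-ball estimate.** Let $Y(\bar u)=(\bar u(x_i),\mathcal G(\bar u)(x_i))_{i=1}^r\in\mathbb R^{2r}$. We claim that for all $Y_0$ and $s>0$,
$$\mu_*\big(|Y-Y_0|_\infty\le s\big)\le e^{Cr^2}s^{2r}. \tag{B.3}$$
After doubling $s$, we may assume that $Y_0=Y(\bar v)$ for some $\bar v$ of the form (B.2). Let $y_i=x_i-Tf'(\mathcal G(\bar v)(x_i))$ be the feet of its characteristics. On the event in (B.3), the feet for $\bar u$ lie within $Cs$ of the $y_i$. Since $\bar u$ is uniformly Lipschitz, $|\bar u-\bar v|\le Cs$ at the $2r$ fixed points $x_1,\dots,x_r,y_1,\dots,y_r$.

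Together with $x_0$, these points are $c/r$-separated on $\mathbb T$. Indeed, $X$ is bi-Lipschitz, and each $y_i$ has distance at least $2b$ from $[0,b]$ modulo $2\pi$. Their trigonometric Lagrange polynomials have degree $r$, and denominators of modulus at least $(r!)^2(c/\pi r)^{2r}\ge e^{-Cr}$. They are therefore bounded by $e^{Cr}$.

Condition on $\omega_j$ for $j>2r$. The affine map from the values of $\bar u$ at these $2r+1$ points to $(\omega_0,\dots,\omega_{2r})$ has matrix entries at most $e^{Cr}$. Its determinant is thus at most $e^{Cr^2}$ in modulus. On the event in (B.3), the values lie in a box of volume $2M(Cs)^{2r}$. This proves (B.3).

**Step 3: the structure of an FNO.** Let $\theta(\bar u)$ list the real and imaginary parts of those components of the $\hat v^{\ell-1}(k)$, $k\ge0$, that meet a nonzero entry of $P_\ell(k)$. It has at most $2S$ entries.

For fixed $x$, the value $\mathcal N(\bar u)(x)$ is computed from $(\bar u(x),\theta(\bar u))$ by affine maps and ReLUs. A neuron with no nonzero incoming parameter vanishes, so there are at most $2^S$ activation patterns. For each pattern the output is affine in $(\bar u(x),\theta)$. Consequently $(\bar u(x_i),\mathcal N(\bar u)(x_i))_{i=1}^r$ lies in a fixed union of at most $2^{Sr}$ affine subspaces, each of dimension at most $r+2S$.

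On $E$, this vector has sup-norm at most $M+1$ and lies within $t$ of $Y(\bar u)$. The corresponding bounded part of each subspace is covered by $(C/t)^{r+2S}$ sup-norm balls of radius $t$. By (B.3),
$$\tfrac12\le2^{Sr}(C/t)^{r+2S}e^{Cr^2}(2t)^{2r}\le e^{C''S^2}t^{2S}.$$
Hence $t\ge e^{-CS}$, and so $\epsilon\ge e^{-CS}$ after enlarging $C$. $\square$

### B.5 Proof of Theorem 3.4

We first reduce the solution to a bounded number of contour integrals. All estimates are uniform in $\bar u\in\mathcal K$ and $x\in\mathbb T$.

Let $\alpha$ be the mean of $\bar u$, and let $U$ be the periodic primitive of $\bar u-\alpha$ with mean zero. Define
$$X(y)=y+Tf'(\bar u(y)),\qquad Z=e^{iX},\qquad B=U+T\big((\bar u-\alpha)f'(\bar u)-f(\bar u)\big).$$
Both $Z$ and $B$ are periodic, and we regard them as functions of $z=e^{iy}$. Write $\Omega_s=\{z:|\log|z||<s\}$.

The derivative $\bar u'$ is uniformly bounded on $|\operatorname{Im}y|\le\rho/2$. So $\bar u$ maps a sufficiently thin strip into a fixed compact set near which $f$ is holomorphic. There is therefore $\eta_0\in(0,\rho/2]$ such that $Z$ and $B$ are holomorphic and uniformly bounded on $\Omega_{\eta_0}$. Note that $Z$ maps the unit circle onto itself.

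**Lemma B.5.** There is a periodic Lipschitz function $V$ with $\mathcal G(\bar u)=\alpha+V'$ almost everywhere, such that
$$B(z)+\pi M|Z(z)-e^{ix}|\ge V(x)\qquad\text{for }|z|=1. \tag{B.4}$$
For each $x$ there is a point $z_*$ with $|z_*|=1$, $Z(z_*)=e^{ix}$ and $B(z_*)=V(x)$.

*Proof.* Modify $f$ away from $[-M,M]$ so that it is smooth and uniformly convex on $\mathbb R$. This does not change the solution. Let $f^*$ be the Legendre transform. The Lax–Oleinik formula [3, 15] states that
$$\tilde V(x)=\min_{y\in\mathbb R}\Big\{\alpha y+U(y)+Tf^*\Big(\frac{x-y}T\Big)\Big\}$$
is Lipschitz, with $\tilde V'=\mathcal G(\bar u)$ almost everywhere. The function $V=\tilde V-\alpha x$ is periodic and $2M$-Lipschitz.

Every minimizer satisfies $X(y)=x$. Since $f^*(f'(u))=uf'(u)-f(u)$, the expression in braces equals $B(e^{iy})+\alpha x$ whenever $x=X(y)$. A minimizer thus provides $z_*$. We also obtain $B(e^{iy})\ge V(X(y))$ for all real $y$. Now (B.4) follows, because distance on $\mathbb T$ is at most $\pi/2$ times chordal distance. $\square$

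Let $\eta\in(0,\eta_0/4]$ be a constant, to be fixed in Step 1 below.

**Lemma B.6 (Most contours avoid the zeros).** There are $D\in\mathbb N$, $\delta\in(0,\min(\eta,1))$ and distinct $s_1,\dots,s_{2D+1}\in(\eta,2\eta)$ with the following properties for all $\bar u$ and $x$. The function $g=Z-e^{ix}$ has at most $D$ zeros in $\Omega_{2\eta}$, counted with multiplicity. For at least $D+1$ indices $j$,
$$|g(z)|\ge\delta\quad\text{whenever }\big||\log|z||-s_j\big|\le\delta. \tag{B.5}$$

*Proof.* By Montel's theorem, the functions $g$ form a compact family for locally uniform convergence on $\Omega_{\eta_0}$. None vanishes identically. By Hurwitz's theorem, the number of zeros in $\overline{\Omega_{2\eta}}$ is locally bounded on this family, and hence bounded by some $D$.

Choose any $2D+1$ distinct values $s_j\in(\eta,2\eta)$. For each $g$, at least $D+1$ of the disjoint boundaries $\partial\Omega_{s_j}$ contain no zero. For these indices, (B.5) holds with some $\delta>0$ throughout a neighbourhood of $g$ in the family. A finite subcover gives a uniform $\delta$. $\square$

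Call $j$ *good* for $(\bar u,x)$ if (B.5) holds. For a good $j$, let $\Gamma=\partial\Omega_{s_j}$ with its boundary orientation. Define the *moments*
$$\nu=\frac1{2\pi i}\oint_\Gamma\frac{Z'}g\,dz,\qquad a_k=\frac1{2\pi i}\oint_\Gamma\frac{z^k}g\,dz,\qquad b_k=\frac1{2\pi i}\oint_\Gamma\frac{z^kB}g\,dz\qquad(0\le k<2D). \tag{B.6}$$
They are uniformly bounded.

**Lemma B.7 (Decoding).** There is a constant $\vartheta_0>0$ such that, for $2^{-n}\le\vartheta\le\vartheta_0$, some ReLU network of bounded width and depth $O(n)$ has the following property. For all $\bar u$, $x$ and good $j$, it maps every vector within $\vartheta$ of the moments (B.6) to a number within $C\sqrt\vartheta$ of $V(x)$.

*Proof.* By the argument principle, $d=\nu$ is the number of zeros $z_1,\dots,z_d$ of $g$ in $\Omega_{s_j}$. One of them is $z_*$, so $1\le d\le D$. Put
$$P(z)=\prod_{i=1}^d(z-z_i)=z^d+\sum_{l<d}p_lz^l .$$
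Let $R(z)=\sum_{l<d}r_lz^l$ be the Hermite interpolant of $B$ at these zeros. Both $E=g/P$ and $(B-R)/P$ are holomorphic on $\overline{\Omega_{s_j}}$, and $E$ has no zeros there. By (B.5), the $z_i$ stay a fixed distance from $\Gamma$, so $|P|\ge c$ on $\Gamma$. The maximum principle gives $|E|\le C$ on $\overline{\Omega_{s_j}}$.

*The moments determine $P$ and $R$ stably.* The functions $z^kP/g$ and $z^k(B-R)/g$ are holomorphic on the annulus, so their integrals over $\Gamma$ vanish. With $H=(a_{k+l})_{0\le k,l<d}$, this says
$$Hp=-(a_{k+d})_{k<d},\qquad Hr=(b_k)_{k<d}. \tag{B.7}$$
If the zeros are simple, then $a_k=\sum_iz_i^k/(P'(z_i)E(z_i))$. Factoring $H$ through the Vandermonde matrix gives
$$|\det H|=\frac{\prod_{i<l}|z_i-z_l|^2}{\prod_i|P'(z_i)E(z_i)|}=\prod_i|E(z_i)|^{-1}\ge c.$$
The identity $|\det H|=\prod_i|E(z_i)|^{-1}$ extends to multiple zeros by perturbing the roots of $P$ with $E$ fixed. Thus (B.7) is uniformly well conditioned, even when characteristics focus. In particular, $p$ and $r$ are uniformly bounded.

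*The polynomials determine $V(x)$.* The quotient $(B-R)/P$ is now uniformly bounded on $\Gamma$, and hence on the annulus. So $|B-R|+\pi M|g|\le\Lambda|P|$ there, for a constant $\Lambda$. By (B.4),
$$\operatorname{Re}R+\Lambda|P|\ge V(x)\qquad\text{on }|z|=1 .$$
At $z_*$ we have $P=0$ and $R=V(x)$. Since $\Lambda|P|\le|P|^2/\tau+\Lambda^2\tau/4$ for every $\tau>0$, it follows that
$$V(x)-\frac{\Lambda^2\tau}4\le\frac1\tau\min_{y\in\mathbb T}\Big(\tau\operatorname{Re}R(e^{iy})+|P(e^{iy})|^2\Big)\le V(x). \tag{B.8}$$

*The program.* Take $\tau=\sqrt\vartheta$, and suppose the input is within $2\vartheta$ of the moments. For each $d'\in\{1,\dots,D\}$, perform the following operations:

1. Solve (B.7), with $d'$ in place of $d$, by Cramer's rule.
2. Form the coefficients of the trigonometric polynomial in (B.8).
3. Minimize it by Lemma B.2 and multiply by the constant $1/\tau$.

Return the result for the $d'$ nearest to the real part of the input value of $\nu$. For small $\vartheta_0$, this selects $d'=d$.

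For $d'=d$, operations 1 and 2 involve a bounded number of products and quotients, with bounded operands and denominators bounded away from zero. The coefficients therefore have error $C\vartheta$, and so does the minimum. By (B.8), the output has error $C(\tau+\vartheta/\tau)\le C\sqrt\vartheta$. The program has $O(1)$ registers and $O(n)$ instructions, so Lemma B.1 gives the network. $\square$

*Proof of Theorem 3.4.* Take $n=4J+1$ large and $N=n^2$. Call an error *negligible* if it is at most $Ce^{-cn}$.

We use the following standard facts. If $F$ is periodic, holomorphic and bounded on $|\operatorname{Im}t|<b$, its Fourier coefficients $F_k$ are $O(e^{-b|k|})$. Its discrete coefficients on the points $x_l$ are $\sum_{j\in\mathbb Z}F_{k+jn}$. In particular, the $n$-point trapezoidal rule for $F$ has negligible error.

**Step 1: the flux.** Store the samples $\bar u(x_l)$. Their mean $\tilde\alpha$ differs negligibly from $\alpha$.

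Let $\zeta(t)$ parametrize a fixed ellipse around $[-M,M]$, on and inside which $f$ is holomorphic. For $\phi\in\{f,f',e^{iTf'}\}$ and $u\in[-M,M]$,
$$\phi(u)=\frac1{2\pi}\int_0^{2\pi}\frac{-i\,\phi(\zeta(t))\,\zeta'(t)}{\zeta(t)-u}\,dt .$$
The integrand is holomorphic and bounded in a fixed strip, uniformly in $u$. Its trapezoidal sum is a Cauchy sum with fixed weights and poles, and the poles stay away from $[-M,M]$. By Lemma B.3, a routine stores $\phi(\bar u(x_l))$ with negligible error.

A bounded number of pointwise products now gives $Z$ and $B-U$ at $y=x_l$, with error $Ce^{-c_1n}$. The constant $c_1$ does not depend on $\eta$. Fix $\eta=\min(c_1/2,\eta_0/4)$, and take $D$, $\delta$ and the $s_j$ from Lemma B.6.

**Step 2: analytic continuation.** Let $F$ be one of $Z$, $B-U$ and $\bar u$, as a function of $y$. For $|k|\le2J$, the discrete Fourier coefficients $\tilde F_k$ of its stored samples satisfy
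$$|\tilde F_k-F_k|\le C(e^{-c_1n}+e^{-\eta_0n/2}).$$
For $|s|\le2\eta$, the sum $\sum_{|k|\le2J}\tilde F_ke^{ik(y+is)}$ therefore approximates $F(y+is)$ with error at most
$$Cn^2e^{\eta n}\big(e^{-c_1n}+e^{-\eta_0n/2}\big).$$
This is negligible by the choice of $\eta$. The same bound holds after termwise differentiation, and after termwise integration with the zero mode omitted. The latter recovers $U$ from $\bar u$.

Each of these maps has the form in Lemma B.3(c), and one spectral layer performs them all in parallel. Sampling its outputs stores $Z$, $zZ'(z)=-i\partial_yZ$ and $B$ at all points $z=e^{\pm s_j+ix_l}$, with negligible error.

**Step 3: moments at the sample points.** For a fixed $j$, each moment in (B.6) is the value at $\xi=e^{ix}$ of a function
$$\mathfrak m(\xi)=\sum_\pm\pm\frac1{2\pi}\int_0^{2\pi}\frac{w(e^{\pm s_j+it})}{Z(e^{\pm s_j+it})-\xi}\,dt,\qquad w\in\{zZ',\ z^{k+1},\ z^{k+1}B\}.$$
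Replace the integrals by $n$-point trapezoidal sums, and the reciprocal by $\psi_{\delta/2}$. By Lemma B.3(b), a routine stores the resulting numbers $\tilde{\mathfrak m}_l$ for $\xi=e^{ix_l}$, for every $j$ and every moment. These numbers are uniformly bounded, whether or not $j$ is good.

Suppose $j$ is good for $(\bar u,x)$. If $|\xi-e^{ix}|\le\delta/2$, then $|Z-\xi|\ge\delta/2$ on the bands in (B.5). On this disc of values $\xi$, the function $\mathfrak m$ is thus holomorphic and uniformly bounded. Moreover, the trapezoidal error is negligible there, and $\psi_{\delta/2}(Z-\xi)$ is the exact reciprocal. Hence $\tilde{\mathfrak m}_l-\mathfrak m(e^{ix_l})$ is negligible whenever $x_l$ is within $\delta/4$ of $x$ on $\mathbb T$.

**Step 4: moments at every point.** A second spectral layer produces $\sum_l\tilde{\mathfrak m}_l\varphi_n(x-x_l)$. Apply Lemma B.4, after scaling by a constant, to $F(t)=\mathfrak m(e^{it})$ with $\delta_0=\delta/4$. For every $x$ and every $j$ that is good for $(\bar u,x)$, this layer gives the moments (B.6) with negligible error.

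**Step 5: decoding.** Apply the network of Lemma B.7 pointwise for each $j$, with a negligible $\vartheta\ge2^{-n}$ that bounds the errors in Step 4. Let $V_n(x)$ be the median of the $2D+1$ outputs. At least $D+1$ indices are good, so
$$\sup_{\bar u\in\mathcal K}\ \sup_{x\in\mathbb T}|V_n(x)-V(x)|\le Ce^{-c_2n}.$$

Put $h=e^{-c_2n/2}$. Including the kernel $\varphi_n(\cdot+h)$ in the same spectral layer, and decoding its outputs too, gives $V_n(x+h)$. Define
$$\mathcal N(\bar u)(x)=\tilde\alpha+\frac{V_n(x+h)-V_n(x)}h .$$
By Lemma B.5, $\alpha+(V(x+h)-V(x))/h$ is the mean of $\mathcal G(\bar u)$ over $[x,x+h]$. Its $L^1$-distance from $\mathcal G(\bar u)$ is at most $h\operatorname{TV}(\mathcal G(\bar u))\le h\operatorname{TV}(\bar u)\le Ch$. Therefore
$$\sup_{\bar u\in\mathcal K}\|\mathcal N(\bar u)-\mathcal G(\bar u)\|_{L^1}\le Ce^{-cn}.$$

**Step 6: size.** We used a bounded number of routines and two spectral layers with cut-off $n$, all with $O(1)$ channels. Thus $d_v\le C$, $L\le Cn$ and $\sum_\ell(k_\ell+1)\le Cn$. Taking $n$ of order $\log(1/\epsilon)$ completes the proof. $\square$

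### B.6 Proof of Proposition 3.5

We use the representation from the proof of [13, Thm. 3.5], namely $\mathcal G(\bar u)(x)=\Theta(x-\xi)$. Here $\Theta$ is $2\pi$-periodic. For $s\in(0,2\pi)$ it is given by $\Theta(s)=-\sin y(s)$, where $y(s)$ is the unique solution in $[0,2\pi]$ of $y-T\sin y=s$. For $T>1$, the function $\Theta$ is Lipschitz on $(0,2\pi)$.

To evaluate $\Theta$ on $[-2\pi,2\pi]$, reduce $s$ modulo $2\pi$ and bisect in $y$, keeping $(y,\cos y,\sin y)$ in three registers. Adding a prescribed increment to $y$ is an affine update, and $y-T\sin y>s$ is an affine test.

Similarly, bisection recovers $\xi$ from $(\cos\xi,\sin\xi)$. At step $j=0,1,\dots,n$, rotate the current vector by $-\pi2^{-j}$, and accept the rotation if the second coordinate is nonnegative. The sum of the accepted angles $\pi2^{-j}$ approximates the argument of the input vector.

Lemma B.1 turns these programs into networks $\Phi$ and $\Xi$ of bounded width and depth $O(n)$, with values in $[-1,1]$ and $[0,2\pi]$ respectively. They approximate $\Theta(s)$ and $\xi$ to within $C2^{-n}$, unless $s$ or $\xi$ is within $C2^{-n}$ of $2\pi\mathbb Z$. Since $\Theta$ has bounded variation, $\Phi(x-\Xi(\cos\xi,\sin\xi))$ has mean $L^1$-error at most $C2^{-n}$.

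Finally, $\cos\xi$ and $\sin\xi$ are linear in the values of $\bar u$ at any three distinct points. The approximation is therefore a shift-DeepONet with $m=3$ and $p=1$. An FNO reads three nodal values by masking and averaging, so the approximation is also an FNO with $k_{\max}=0$. Both have bounded width and depth $O(n)$. Take $n$ of order $\log(1/\epsilon)$. $\square$
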